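\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Synaptic Classification for Refractory Neurons via Spike Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise methods for Galves-L\"ocherbach networks detect a synapse of weight $\tau$ through two spikes of the target neuron separated by a time $O(\tau)$. An absolute refractory period forbids these events when $\tau$ is small. We study what two spike trains still reveal in a leaky model with a short refractory period $r$, instantaneous synapses, bounded in-degree, regular rate functions and an unobserved Lipschitz modulation. The two weights joining the pair are bounded by a small number $W$.

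Our estimators use the order of two nearly coincident spikes, one from each neuron. If the hidden neurons follow the same dynamics and the modulation is exogenous, the synapse is classified in time $O(\tau^{-3})$ without knowing the rate functions, provided $\tau\ge C(r+W)W$.

If the modulation may react to past spikes, a synapse of either sign can leave the two trains exactly independent. For exponential rate functions this is possible even under large modulations. For all other known rate functions, a modulation that varies the ratio of the two gains restores classification in time $O(\tau^{-3})$, when $r$ and $W$ are small in terms of $\tau/W$. For logistic and softplus rates under such a modulation, with $W\le cr^2$, the limit is sharp: classification is impossible for $\tau\le crW$, and takes time of order $\tau^{-3}$, at fixed $r$, for $\tau\ge CrW$.
\end{abstract}

\section{Introduction}

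A recording covers a small part of a neuronal network, so a correlation between two spike trains may come from a synapse or from activity that is never seen \cite{KP,Nyk1}. For the model of Galves and L\"ocherbach \cite{GL,HL}, whose graph was first estimated in \cite{DGLO}, this ambiguity can be resolved. De Santis, Galves, Nappo and Piccioni \cite{DGNP} showed that two spike trains suffice to classify the link between them as excitatory, inhibitory or null. De Santis \cite{DS} anchored the observation windows at the spikes of the target, and \cite{DGNPP} treats leakage and delayed inhibition. The guarantees in \cite{DGNP,DS} require an observation time of order $\tau^{-4}$ for a synapse of strength $\tau$.

These methods share a physical difficulty. They wait for the target to fire twice within a window $\Delta$, and their bias is controlled only for $\Delta=O(\tau)$. In the numerical example of \cite{DS} the window is $0.74$ ms, which is shorter than a typical absolute refractory period. Moving the windows past the refractory period leaves a bias, because hidden input accumulates in the meantime. The pairwise test of Mossel and Sridhar \cite{MS} for linear Hawkes processes also counts close pairs of spikes of one neuron. We therefore ask whether a weak synapse between refractory neurons is identifiable at all, and at what cost.

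We keep a single microscopic quantity: the order of two nearly coincident spikes, one from each neuron. All other windows have a length that does not shrink with $\tau$. We also allow an unobserved modulation that the reset does not erase. Under the regularity conditions of Section \ref{sec:model}, for a short refractory period $r$ and weak synapses between the pair, we obtain three results.

First, pairwise classification survives refractoriness in Galves-L\"ocherbach networks with exogenous modulation. Time $O(\tau^{-3})$ suffices, with unknown rate functions, unless the reverse synapse is much stronger than $\tau$ (Theorem \ref{thm:GL}).

Second, when the hidden activity may depend arbitrarily on the past, the answer depends on the rate functions. Near a constant modulation, synapses of either sign can be exactly invisible. If both rate functions are exponential, this remains true near time-varying modulations (Theorem \ref{thm:invisible}). For every other pair of known rate functions, a modulation that varies the ratio of their gains allows classification in cubic time, again under a bound on the reverse synapse (Theorem \ref{thm:gain}).

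Third, in this second setting the limits are sharp for logistic and softplus rates. A reverse synapse of weight $W\le cr^2$ masks forward synapses up to order $rW$, and above this level the exponent $3$ is optimal (Corollary \ref{cor:sharp}).

The comparison of the two orders of a close pair is taken from \cite{MS}, where it is also observed that reciprocal synapses can cancel in it. Nykamp \cite{Nyk1,Nyk2} proposed, within a weak-coupling approximation, to separate synapses from common input through measured stimuli or spike history. Here the modulation is not measured and the bounds are non-asymptotic. Our invisible networks are in the spirit of Burke's theorem \cite{Burke}. They are built by tracking the posterior rank of a hidden variable, a device known from posterior matching \cite{SF}.

Section \ref{sec:model} defines the model. Sections \ref{sec:scheme} and \ref{sec:est} describe the sampling scheme and the estimators. Section \ref{sec:bounds} computes their conditional means, and Section \ref{sec:cons} bounds the classification error. Section \ref{sec:neg} constructs indistinguishable networks, Section \ref{sec:sharp} derives the sharp limits, and Section \ref{sec:concl} concludes.

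\section{The Refractory Galves-L\"ocherbach Model}\label{sec:model}

Let $I$ be a finite set of neurons, of which only $i$ and $j$ are recorded. Let $(\Pi^l)_{l\in I}$ be independent Poisson measures of unit intensity on $(0,\infty)\times[0,\beta]$, relative to a filtration $(\cF_t)$. Neuron $l$ has a predictable intensity $\lambda_l\le\beta$. Its spike train $N^l$ consists of the times $t$ of those atoms of $\Pi^l$ whose mark is at most $\lambda_l(t)$. Such atoms are called \emph{accepted}.

The membrane time constant is our unit of time. For $k\in\{i,j\}$, let $L_k(t)$ be the last spike of $k$ in $(0,t]$, or $-\infty$ if there is none, and put
\begin{align}
u_k(t)&=\sum_{l\ne k}w^{l\to k}\int_{(L_k(t),t]}e^{-(t-s)}N^l(ds),\qquad x_k(t)=\xi_k(t)+u_k(t),\label{eq:pot}\\
\lambda_k(t)&=\phi_k(x_k(t-))\,\one\{t-L_k(t-)>r\}.\label{eq:rate}
\end{align}
The potential $u_k$ is reset at each spike of $k$ and integrates its inputs during the refractory period $r\in[0,1]$. We call $k$ \emph{active} when the indicator in \eqref{eq:rate} equals one. The \emph{modulation} $\xi=(\xi_i,\xi_j)$ represents stimuli and slow currents. We abbreviate
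\[
f=\phi_i,\qquad g=\phi_j,\qquad w=w^{j\to i},\qquad w'=w^{i\to j},\qquad x=(x_i,x_j),
\]
and write $\mathcal V^k=\{l\ne k:w^{l\to k}\ne0\}$ and $\cN=\{i,j\}\cup\mathcal V^i\cup\mathcal V^j$.

\begin{assumption}\label{as:1}
For $k\in\{i,j\}$ the following hold.
\begin{enumerate}
\item \textbf{Bounded rates:} $\phi_k$ is non-decreasing and Lipschitz, $0<\alpha\le\phi_k\le\beta$, and $\phi_k'(v)\le K/(1+|v|)$ almost everywhere.
\item \textbf{Responsive range:} on $(-2,2)$, $\phi_k$ is smooth, $\phi_k'\ge1/K$ and $|\phi_k''|\le K$.
\item \textbf{Modulation:} $\xi_k$ is adapted and $K$-Lipschitz in time, and $|\xi_k|\le1$.
\item \textbf{Bounded in-degree:} $|\mathcal V^k|\le d$, where $d\ge1$.
\item \textbf{Weights of the pair:} $|w|,|w'|\le W$, and either $w=0$ or $|w|\ge\tau$, where $0<\tau\le W$.
\end{enumerate}
\end{assumption}

The task is to find $\operatorname{sign}(w)\in\{-1,0,1\}$ from $N^i$ and $N^j$ on $[0,T]$. The piecewise linear rate used in the simulations of \cite{DS} satisfies items 1 and 2. No stationarity is assumed.

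Assumption \ref{as:1} lets the hidden intensities and the modulation depend on the entire past. Only Lemma \ref{lem:reset} and Theorem \ref{thm:GL} use the following additional structure.

\begin{assumption}\label{as:2}
Every hidden neuron obeys \eqref{eq:pot}--\eqref{eq:rate}, with its own modulation and refractory period, a $K$-Lipschitz rate function with values in $[0,\beta]$, and in-degree at most $d$. All weights have modulus at most $K$. All modulations are exogenous, that is, $\cF_0$-measurable.
\end{assumption}

\section{Order-Based Sampling Scheme}\label{sec:scheme}

We use a macroscopic length $\eta$ and a microscopic length $\Delta$, with
\begin{equation}\label{eq:scales}
\max(r,W)\le\eta\le1/4,\qquad J:=\eta/(2\Delta)\in\mathbb N .
\end{equation}
A \emph{trial} starting at time $t$ consists of the slots
\[
S_a=\bigl(t+(2a+1)\eta,\ t+(2a+2)\eta\bigr],\qquad a=0,1,2,\dots
\]
The gap before each slot lets the neurons recover.

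\subsection{Anchors and Probes}
For $k\in\{i,j\}$ and integers $a,p,q\ge0$, put
\[
n^k_a=\eta^{-1}\one\{N^k(S_a)>0\},\qquad M_{pq}=\prod_{a=0}^pn^i_a\prod_{a=0}^qn^j_a .
\]
The spikes in $S_0$ reset both potentials, and the later spikes probe the modulation. For a polynomial $P(y_1,y_2)=\sum c_{pq}y_1^py_2^q$ we set $M[P]=\sum c_{pq}M_{pq}$.

\subsection{The Order Imbalance}
Given a time $s$, let $B_1=(s,s+\Delta]$ and $B_2=(s+\Delta,s+2\Delta]$, and define
\[
\mathcal E^{ji}(s)=\{N^j(B_1)>0,\ N^i(B_2)>0\},\qquad
\mathcal E^{ij}(s)=\{N^i(B_1)>0,\ N^j(B_2)>0\}.
\]
Put $X(s)=\one_{\mathcal E^{ji}(s)}-\one_{\mathcal E^{ij}(s)}$. Let $\chi(s)$ be the indicator that neither recorded neuron fires in $(s-\eta,s]$. The \emph{order imbalance} of the slot $S_a$ is
\begin{equation}\label{eq:Y}
Y_a=\frac1{J\Delta^2}\sum_{s}\chi(s)X(s),
\end{equation}
where $s$ runs over the $J$ \emph{grid points} $t+(2a+1)\eta+2b\Delta$, $0\le b<J$.

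A nonzero term in \eqref{eq:Y} makes $\chi$ vanish at all later grid points of the slot. Each of the two events has conditional probability at most $\beta^2\Delta^2$. Hence
\begin{equation}\label{eq:Ybounds}
|Y_a|\le\frac2{\eta\Delta},\qquad \mE[Y_a^2\mid\cF_t]\le\frac{4\beta^2}{\eta\Delta}.
\end{equation}

Let $L$ be an integer such that the slots used by an estimator lie in $(t,t+L\eta]$. We start trials at the times in $\mathcal T=\{0,\eta,2\eta,\dots\}$, taking $|\mathcal T|$ to be the largest multiple of $L$ for which all trials end by time $T$. The average over $t\in\mathcal T$ is denoted by $\langle\cdot\rangle$.

\section{The Estimators $\hat{\mathcal R}$ and $\hat{\mathcal G}$}\label{sec:est}

The order imbalance measures the function
\begin{equation}\label{eq:h}
h(z)=g(z_2)f(z_1+w)-f(z_1)g(z_2+w'),\qquad z\in\mathbb R^2 .
\end{equation}
On $[-1,1]^2$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
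h(z)=f(z_1)g'(z_2)\bigl(w\,\Gamma(z)-w'\bigr)+O(W^2),\qquad
\Gamma(z):=\frac{f'(z_1)/f(z_1)}{g'(z_2)/g(z_2)} .
\end{equation}
We separate $w$ from $w'$ in two different ways.

\subsection{The Reset Estimator}
A spike of $j$ just before a spike of $i$ is erased from $u_i$, whereas a spike just after it is retained. We compare a spike of $i$ preceding the close pair with one following it:
\begin{equation}\label{eq:R}
\hat{\mathcal R}=\bigl\langle M_{00}\,Y_2\,(n^i_1-n^i_3)\bigr\rangle .
\end{equation}
This statistic does not involve the rate functions.

\subsection{The Gain Estimator}
By \eqref{eq:taylor}, $w$ is the slope of a regression on the gain ratio $\Gamma$. Define the \emph{gain contrast} of the recording as the time variance
\[
V_T=\frac1{2T^2}\int_0^T\!\!\int_0^T\bigl(\Gamma(\xi(s))-\Gamma(\xi(t))\bigr)^2\,ds\,dt .
\]
The function $\Gamma$ is constant if and only if both $f$ and $g$ are exponential on $[-1,1]$. In every other case some modulations have positive contrast.

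The modulation is not observed, so we reach it through polynomials in the rates. Put
\begin{equation}\label{eq:rho}
\varrho(\eta)=\eta+\inf_{Q}\Bigl\{\sup_{|v|\le1}|g'(v)-Q(g(v))|+\eta\sum_q(q+1)^2|c_q|\beta^q\Bigr\},
\end{equation}
where $Q(y)=\sum c_qy^q$ ranges over polynomials. By the Weierstrass theorem, $\varrho(\eta)\to0$ as $\eta\to0$. Moreover $\varrho(\eta)=O(\eta)$ in two standard cases. For the logistic rate $g(v)=\alpha+(\beta-\alpha)/(1+e^{-v})$, the derivative $g'$ is quadratic in $g$. For the softplus rate $g(v)=\log(1+e^v)$ on $(-2,2)$, one truncates the power series of $g'=1-e^{-g}$.

Choose $Q$ for which the braces in \eqref{eq:rho} are at most $\varrho(\eta)$, and let $U(y_1,y_2)=y_1Q(y_2)$. Let $P$ be a polynomial of degree $n$ such that $\tilde P(z):=P(f(z_1),g(z_2))$ approximates $\Gamma$ on $[-1,1]^2$, with the accuracy fixed in the proof of Theorem \ref{thm:gain}. We define
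\begin{equation}\label{eq:G}
\hat{\mathcal G}=\langle M[P]Y_{n+1}\rangle\,\langle M[U]\rangle-\langle M[1]Y_{n+1}\rangle\,\langle M[PU]\rangle .
\end{equation}

\section{Probabilistic Bounds}\label{sec:bounds}

In this section Assumption \ref{as:1} and \eqref{eq:scales} are in force. The constants $C$ and those in $O(\cdot)$ are deterministic and depend only on $\alpha,\beta,d,K$. Differentiating in $t$ and using item 1 of the assumption, we obtain
\begin{equation}\label{eq:leak}
|\phi_k(c+e^{-t}u)-\phi_k(c+u)|\le2Kt\qquad(|c|\le2,\ u\in\mathbb R,\ t\ge0).
\end{equation}
Thus leakage changes a rate at bounded speed, however large the potential is.

\begin{lemma}[Close Pairs]\label{lem:pair}
On $\{\chi(s)=1\}$,
\begin{align*}
\mP(N^i(B_1)>0\mid\cF_s)&=\Delta f(x_i(s))+O(\Delta^2),\\
\mP(\mathcal E^{ji}(s)\mid\cF_s)&=\Delta^2g(x_j(s))f(x_i(s)+w)+O(\Delta^3),\\
\mE[X(s)\mid\cF_s]&=\Delta^2h(x(s))+O(\Delta^3).
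\end{align*}
\end{lemma}

\begin{proof}
The measures $\Pi^l$, $l\in\cN$, have three or more atoms in $B_1\cup B_2$ with probability $O(\Delta^3)$. Otherwise $\mathcal E^{ji}(s)$ requires one atom of $\Pi^j$ in $B_1$, one of $\Pi^i$ in $B_2$, and no other. This configuration has probability $\beta^2\Delta^2(1+O(\Delta))$. Given it, the two marks are independent, uniform on $[0,\beta]$ and independent of $\cF_s$.

Each neuron is active at its atom. By \eqref{eq:leak}, the first atom meets the intensity $g(x_j(s))+O(\Delta)$. If it is accepted, the second meets $f(x_i(s)+w)+O(\Delta)$. This proves the second formula. The first is the same argument with one atom, and the third follows by exchanging $i$ and $j$.
\end{proof}

For $F:\mathbb R^2\to\mathbb R$, let $\|F\|$ be the least constant such that $|F|\le\|F\|$ and $|F(z)-F(z^0)|\le\|F\|\,|z-z^0|$ for all $z\in\mathbb R^2$ and $z^0\in[-1,1]^2$. Since $h=O(W)$ everywhere and $\nabla h=O(W)$ on $[-3/2,3/2]^2$, we have $\|h\|\le CW$. Put
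\[
\pi_t=f(x_i(t))\,g(x_j(t))\in[\alpha^2,\beta^2].
\]

\begin{lemma}[Probes]\label{lem:probe}
Let $p,q\le n$ and let $s$ be a grid point of $S_{n+1}$. Then
\[
\Bigl|\mE[M_{pq}\,\chi(s)F(x(s))\mid\cF_t]-\pi_t\,f(\xi_i(t))^pg(\xi_j(t))^qF(\xi(t))\Bigr|
\le C(n+1)^2\beta^{p+q}\eta\,\|F\| .
\]
For $F=1$ the bound also holds without the factor $\chi(s)$.
\end{lemma}

\begin{proof}
Let $\ell=p+q+2$. The variable $M_{pq}$ vanishes outside the event $H$ that $\Pi^i$ has an atom in each of $S_0,\dots,S_p$ and $\Pi^j$ has one in each of $S_0,\dots,S_q$. Let $H_0\subset H$ be the event that, in addition, the measures $\Pi^l$, $l\in\cN$, have only $\ell$ atoms in $(t,t+(2n+4)\eta]$. Both events are independent of $\cF_t$, and
\[
\mP(H)\le(\beta\eta)^\ell,\qquad \mP(H_0)=(\beta\eta)^\ell e^{-|\cN|\beta(2n+4)\eta}.
\]
Since $M_{pq}\le\eta^{-\ell}$, the set $H\setminus H_0$ contributes at most $C(n+1)\eta\beta^\ell\|F\|$.

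On $H_0$ each neuron is active at each of its atoms. Consider an atom of $\Pi^k$, and suppose that the earlier ones were accepted. If it lies in $S_0$, it meets the intensity $\phi_k(x_k(t))+O(\eta)$. If it lies in a later slot, $u_k$ was reset in the preceding slot and has since received at most two spikes of the partner. The atom then meets $\phi_k(\xi_k(t))+O((n+1)\eta)$.

The event that all $\ell$ atoms are accepted therefore lies between two boxes in the space of marks, whose sides differ by $O((n+1)\eta)$. Its probability given $H_0$ and $\cF_t$ is
\[
\beta^{-\ell}\pi_t\,f(\xi_i(t))^pg(\xi_j(t))^q+O(\ell(n+1)\eta).
\]
On this event $\chi(s)=1$ and $|x(s)-\xi(t)|\le C(n+1)\eta$. Multiplying by $\eta^{-\ell}\mP(H_0)$ gives both claims.
\end{proof}

The variable $M_{pq}$ is determined before the slot $S_{n+1}$. Conditioning at each grid point and applying the two lemmas, we obtain, for $p,q\le n$,
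\begin{equation}\label{eq:MY}
\mE[M_{pq}Y_{n+1}\mid\cF_t]=\pi_t\,f(\xi_i(t))^pg(\xi_j(t))^q\,h(\xi(t))+O\bigl((n+1)^2\beta^{p+q}(W\eta+\Delta)\bigr).
\end{equation}
The macroscopic error is $W\eta$ rather than $\eta$. This is why the slots need not shrink with the weights.

\begin{lemma}[Effect of the Order]\label{lem:reset}
Under Assumption \ref{as:2},
\[
\mE[M_{00}Y_2(n_1^i-n_3^i)\mid\cF_t]=w\,\pi_t\,f(\xi_i(t))f'(\xi_i(t))g(\xi_j(t))+O(W\eta+\Delta).
\]
\end{lemma}

\begin{proof}
Fix a grid point $s$ of $S_2$ and condition on $\cF_s$, with $\chi(s)=1$. Let $B=B_1\cup B_2$, $s_1\in B_1$ and $s_2\in B_2$. Delete the atoms in $B$ of $\Pi^l$, $l\in\cN$, and run two copies of the network with the remaining atoms. In the first, force $j$ to fire at $s_1$ and $i$ at $s_2$. In the second, force $i$ at $s_1$ and $j$ at $s_2$. Let $E^{ji}$ and $E^{ij}$ be the means of $n_3^i$ in the two copies.

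In the two-atom configuration of Lemma \ref{lem:pair}, acceptance depends only on those atoms and on $\cF_s$, because the modulation is exogenous. Also $\mE[n_3^i\mid\cF_{s+2\Delta}]\le\beta$. The proof of that lemma thus gives
\begin{multline}\label{eq:forced}
\mE[X(s)n_3^i\mid\cF_s]\\
=\int_{B_1}\!\int_{B_2}\Bigl\{h(x(s))E^{ji}-f(x_i(s))g(x_j(s)+w')(E^{ij}-E^{ji})\Bigr\}ds_2\,ds_1+O(\Delta^3).
\end{multline}

\medskip\noindent\textbf{Coupling.}
For $v\le s+3\eta$, let $p_l(v)$ be the probability that the unforced spikes of neuron $l$ in $(s,v]$ differ between the copies. A first difference requires an atom whose mark lies between the two intensities. Suppose that $l$ and its presynaptic neurons have agreed so far.

If $l$ is hidden, then $\Pi^l$ has an atom in $B$ with probability at most $2\beta\Delta$. If it has none, its two potentials after $B$ differ by $O(\Delta)$, since each forced spike has moved by at most $2\Delta$. If $l\in\{i,j\}$, its two potentials after $B$ differ by at most $W$, and its refractory indicators differ for a time at most $2\Delta$. In both cases
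\[
p_l(v)\le C(\Delta+W\eta)+\beta\sum_{l'\in\mathcal V^l}\int_s^vp_{l'}(v')\,dv' .
\]
Gronwall's lemma gives $\max_lp_l(v)\le C(\Delta+W\eta)$, independently of $|I|$.

\medskip\noindent\textbf{Readout.}
Each of $E^{ji},E^{ij}$ is the average over $v\in S_3$ of the mean of
\[
\lambda_i(v)\,\one\{i\text{ has no spike in }S_3\text{ before }v\}.
\]
The refractory periods of the forced spikes end before $S_3$. If all neurons of $\cN$ agree before $v$, the two values of this variable therefore differ by $O(|w|)$. With probability $1-O(\eta)$ the measures $\Pi^l$, $l\in\cN$, have no atom between $B$ and $v$. The two values are then exactly $f(\xi_i(v))$ and $f(\xi_i(v)+we^{-(v-s_2)})$. Consequently
\[
E^{ji}=f(\xi_i(t))+O(\eta),\qquad E^{ij}-E^{ji}=wf'(\xi_i(t))+O(W\eta+\Delta).
\]

The right side of \eqref{eq:forced} is thus $\Delta^2\{F(x(s))+O(W\eta+\Delta)\}$, where
\[
F(z)=f(\xi_i(t))\,h(z)-wf'(\xi_i(t))\,f(z_1)g(z_2).
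\]
This function is $\cF_t$-measurable and $\|F\|\le CW$. Lemma \ref{lem:probe} with $n=1$ gives $\mE[M_{00}Y_2n_3^i\mid\cF_t]=\pi_tF(\xi(t))+O(W\eta+\Delta)$. Since $M_{00}n_1^i=M_{10}$, it remains to subtract this from \eqref{eq:MY}.
\end{proof}

\section{Consistency of the Classifiers}\label{sec:cons}

Each classifier returns the sign of its estimator if the modulus exceeds a threshold, and returns $0$ otherwise. Throughout, $0<\epsilon\le1/8$.

\subsection{Concentration}
We use Freedman's inequality \cite{Freedman}: a martingale starting at $0$, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $a$ with probability at most $\exp(-a^2/(2v+2ab))$.

Let $Z_t$ be one of the trial variables averaged in \eqref{eq:R} or \eqref{eq:G}. By \eqref{eq:Ybounds}, $|Z_t|$ and $\mE[Z_t^2\mid\cF_t]$ are at most $D/\Delta$, with $D$ independent of $\Delta$. Split $\mathcal T$ into $L$ progressions of step $L\eta$. Along each one the variables $Z_t-\mE[Z_t\mid\cF_t]$ are martingale differences. Hence, for $0<y\le1$,
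\begin{equation}\label{eq:conc}
\mP\Bigl(\bigl|\langle Z_t-\mE[Z_t\mid\cF_t]\rangle\bigr|>y\Bigr)\le2L\exp\Bigl(-\frac{|\mathcal T|\Delta y^2}{6DL}\Bigr).
\end{equation}
We take $y=c_1\tau$ and $\Delta=\eta/(2\lceil\eta/y\rceil)\in[y/4,y/2]$, for a small constant $c_1$. The right side of \eqref{eq:conc} is then at most $\epsilon/4$ when
\begin{equation}\label{eq:time}
T\ge C_\eta\,\tau^{-3}\log(1/\epsilon),
\end{equation}
where $C_\eta$ does not depend on $\tau$, $W$, $r$, $\epsilon$ or $|I|$.

\subsection{Error Bounds}

\begin{theorem}[Galves-L\"ocherbach Networks]\label{thm:GL}
Let Assumptions \ref{as:1} and \ref{as:2} hold, with $\max(r,W)\le\eta\le1/4$. There is $C_0$, depending only on $\alpha,\beta,d,K$, such that if
\[
\tau\ge C_0\,\eta\,W
\]
and \eqref{eq:time} holds, the classifier based on $\hat{\mathcal R}$ with threshold $\alpha^4\tau/(2K)$ errs with probability at most $\epsilon$.
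\end{theorem}

\begin{proof}
By Lemma \ref{lem:reset} and \eqref{eq:conc}, with probability at least $1-\epsilon$ we have $\hat{\mathcal R}=w\,\mathcal C+O(W\eta+\Delta+y)$, where $\mathcal C\ge\alpha^4/K$. For $C_0$ large and $c_1$ small, the remainder is less than the threshold.
\end{proof}

\begin{theorem}[Arbitrary Hidden Activity]\label{thm:gain}
Let Assumption \ref{as:1} hold, let $f,g$ be known, and fix $\kappa>0$. There are $\eta_0,C_0>0$, depending only on $\alpha,\beta,d,K,f,g,\kappa$, with the following property. If
\begin{equation}\label{eq:mask}
\tau\ge C_0\,\varrho(\eta)\,W,
\end{equation}
if $\max(r,W)\le\eta\le\eta_0$, and if \eqref{eq:time} holds, then a classifier based on $\hat{\mathcal G}$ satisfies
\[
\mP(\text{error and }V_T\ge\kappa)\le\epsilon .
\]
If $g'=\gamma_0+\gamma_1g$ on $(-2,2)$ for some constants $\gamma_0,\gamma_1$, and $|u_j|\le1/2$ at all times, a modified classifier has the same guarantee without condition \eqref{eq:mask}.
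\end{theorem}

\begin{proof}
Constants may now depend on $f,g,\kappa$. For a function $F$ on $[-1,1]^2$ put
\[
\mu(F)=\bigl\langle\pi_t\,f(\xi_i(t))g'(\xi_j(t))\,F(\xi(t))\bigr\rangle .
\]
The weights in this average are bounded above and are at least $b_0=\alpha^3/K$. Define
\begin{align*}
\mathcal C&=\mu(\tilde P\Gamma)\mu(1)-\mu(\Gamma)\mu(\tilde P)\\
&=\frac12\iint(\tilde P(z)-\tilde P(z'))(\Gamma(z)-\Gamma(z'))\,\mu(dz)\mu(dz').
\end{align*}
The map $t\mapsto\Gamma(\xi(t))$ is bounded and Lipschitz, so its variance over $\mathcal T$ is $V_T+O(\eta+L\eta/T)$. On $\{V_T\ge\kappa\}$ this is at least $\kappa/2$, for $\eta_0$ small and $C_\eta$ large. Therefore $\mathcal C\ge b_0^2\kappa/2-C\sup|\tilde P-\Gamma|$, with $C$ independent of $P$. Since $f$ and $g$ are injective on $[-1,1]$, the Weierstrass theorem lets us fix $P$, independently of $\eta$, so that
\[
\mathcal C\ge c_0:=b_0^2\kappa/4\qquad\text{on }\{V_T\ge\kappa\}.
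\]

Apply \eqref{eq:conc} to the four averages in \eqref{eq:G}. Outside an event of probability $\epsilon$, formulas \eqref{eq:MY} and \eqref{eq:taylor} give
\[
\langle M[P]Y_{n+1}\rangle=w\,\mu(\tilde P\Gamma)-w'\mu(\tilde P)+O(W\eta+\Delta+y).
\]
Next, apply the last assertion of Lemma \ref{lem:probe} to each monomial $y_1^py_2^q$ of $PU$, with $\max(p,q)$ in place of $n$. By the choice of $Q$,
\[
\langle M[PU]\rangle=\mu(\tilde P)+O(\varrho(\eta)+y).
\]
Both formulas also hold with $1$ in place of $P$. The leading terms containing $w'$ cancel in \eqref{eq:G}, which leaves
\[
\hat{\mathcal G}=w\,\mathcal C+O(W\varrho(\eta)+\Delta+y).
\]
For $C_0$ large and $c_1$ small, the threshold $c_0\tau/2$ gives the correct class.

\medskip\noindent\textbf{The case $g'=\gamma_0+\gamma_1g$.}
Here $g(v+w')-g(v)=\omega g'(v)$ for $|v|\le3/2$, where $\omega=\int_0^{w'}e^{\gamma_1s}ds$. At every state visited by $x$ we therefore have the exact identity $h=h_0-\omega h_1$, with
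\[
h_0(z)=e^{\gamma_1w'}g(z_2)\bigl(f(z_1+w)-f(z_1)\bigr),\qquad
h_1(z)=\gamma_0f(z_1)+\gamma_1g(z_2)f(z_1+w).
\]
Define $Y'_{n+1}$ as in \eqref{eq:Y}, replacing $X(s)$ by $\gamma_0\Delta\one\{N^i(B_1)>0\}+\gamma_1\one_{\mathcal E^{ji}(s)}$. It obeys \eqref{eq:Ybounds} up to constants. In \eqref{eq:G}, replace $M[U]$ and $M[PU]$ by $M[1]Y'_{n+1}$ and $M[P]Y'_{n+1}$.

Let $\mathcal L(P,F)$ be the average of $\mE[M[P]\chi(s)F(x(s))\mid\cF_t]$ over all trials and all grid points of $S_{n+1}$. By Lemma \ref{lem:pair} and \eqref{eq:conc}, the modified estimator equals
\[
\mathcal L(P,h)\mathcal L(1,h_1)-\mathcal L(1,h)\mathcal L(P,h_1)+O(\Delta+y).
\]
By linearity, $h$ can be replaced here by $h_0$ with no error. Now $\|h_0\|\le C|w|$ and $\|h_1\|\le C$. On $[-1,1]^2$ we have $h_0=wf'g+O(|w|\eta)$ and $h_1=fg'+O(\eta)$. Lemma \ref{lem:probe} turns the last display into $w(\mathcal C+O(\eta))+O(\Delta+y)$, and the same threshold applies.
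\end{proof}

\subsection{Comparison with Earlier Guarantees}
The bounds of \cite{DGNP,DS} require $r=0$, have no modulation, and are quartic in the inverse synaptic impact, which under Assumption \ref{as:1} is comparable to $1/\tau$. For any fixed ratio $W/\tau$, Theorems \ref{thm:GL} and \ref{thm:gain} allow a fixed small $r>0$ while $\tau\to0$, and they are cubic. On the other hand, \cite{DGNP,DS} need neither smooth rates nor a bound on the reverse synapse.

\section{Indistinguishable Networks}\label{sec:neg}

From now on $0<r\le1$ and $I=\{i,j\}$. Constants depend only on $\alpha,\beta,K,f,g$. A \emph{reference path} is a deterministic $C^1$ map $\zeta:[0,\infty)\to[-1/2,1/2]^2$ with $|\dot\zeta_k|\le K/2$. We construct modulations close to $\zeta$ that react to the recorded spikes.

\subsection{A Four-Moment Principle}
Put $m_k(t)=\phi_k(\zeta_k(t))$. Given $C^1$ \emph{spreads} $\sigma_i(t),\sigma_j(t)$, define the \emph{standard profiles}
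\[
y^*_k(t,\theta)=m_k(t)+\sigma_k(t)(2\theta-1),\qquad\theta\in[0,1].
\]
Write $f_a(y)=f(f^{-1}(y)+a)$ and $g_a(y)=g(g^{-1}(y)+a)$, with inverses taken on $(-2,2)$, and set
\begin{equation}\label{eq:cross}
c_{ji}(t)=\int_0^1y_j^*\,f_w(y_i^*)\,d\theta,\qquad c_{ij}(t)=\int_0^1y_i^*\,g_{w'}(y_j^*)\,d\theta .
\end{equation}

\begin{lemma}[Four Moments]\label{lem:four}
There are $c_*,C>0$ with the following property. Suppose that
\[
|w|,|w'|\le W\le c_*r^2,\qquad \sigma:=\sup_{k,t}|\sigma_k(t)|\le c_*\sqrt r,\qquad |\dot\sigma_k|\le c_* .
\]
Then there is a modulation satisfying item 3 of Assumption \ref{as:1}, with $|\xi_k-\zeta_k|\le C(\sigma+W/r)$, for which the law of $(N^i,N^j)$ on $[0,\infty)$ depends only on $r$ and the four functions $m_i,m_j,c_{ji},c_{ij}$.

Precisely, let $S$ be the last spike of either neuron before $t$, and let $k'$ be the partner of $k$. Given the recorded past, the intensity of an active neuron $k$ is
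\begin{equation}\label{eq:obs}
m_k(t)+\Bigl(1-\frac{2(t-S)}r\Bigr)_+\Bigl(\frac{c_{k'k}(S)}{m_{k'}(S)}-m_k(S)\Bigr),
\end{equation}
where the second term is absent before the first spike.
\end{lemma}

\begin{proof}
We define profiles $y_k(t,\cdot)$, which are functions of the recorded past, and a hidden rank $\theta_t\in[0,1]$. The initial rank $\theta_0$ is uniform and $\cF_0$-measurable. We then put
\begin{equation}\label{eq:xi}
x_k(t)=\phi_k^{-1}\bigl(y_k(t,\theta_t)\bigr),\qquad\xi_k=x_k-u_k .
\end{equation}
Note that $u_k$ is a function of the recorded past, and $|u_k|\le W/(1-e^{-r})\le2W/r$.

\medskip\noindent\textbf{Construction.}
Before the first spike the profiles are standard. Write $\bar y_k(t)=\int_0^1y_k(t,\theta)\,d\theta$. Between spikes the rank solves
\begin{equation}\label{eq:flow}
\dot\theta_t=-\sum_{k\text{ active}}\int_0^{\theta_t}\bigl(y_k(t,\theta)-\bar y_k(t)\bigr)\,d\theta .
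\end{equation}
This flow fixes $0$ and $1$. If $j$ fires at time $S$, let
\[
\Phi(\theta)=\frac1{\bar y_j(S-)}\int_0^\theta y_j(S-,\theta')\,d\theta',
\]
set $\theta_S=\Phi(\theta_{S-})$, and define the new profiles by
\begin{equation}\label{eq:jump}
y_i(S,\Phi(\theta))=f_w\bigl(y_i(S-,\theta)\bigr),\qquad
y_j(S,\Phi(\theta))=g_{-u_j(S-)}\bigl(y_j(S-,\theta)\bigr).
\end{equation}
A spike of $i$ is treated symmetrically. Thus $x_k$ jumps exactly as $u_k$ does, and $\xi_k$ is continuous. Until the next spike the profiles relax according to
\begin{equation}\label{eq:relax}
y_k(t,\cdot)=y_k^*(t,\cdot)+\Bigl(1-\frac{2(t-S)}r\Bigr)_+\bigl(y_k(S,\cdot)-y_k^*(S,\cdot)\bigr).
\end{equation}

\medskip\noindent\textbf{The role of refractoriness.}
Suppose that $k$ is active at time $t$. If $t-S\ge r/2$, the profiles are standard. If $t-S<r/2$, the spike at $S$ belongs to $k'$. Moreover there is no spike in $(S-r/2,S)$: one of $k$ would make $k$ refractory at $t$, and one of $k'$ would make $k'$ refractory at $S$. So the profiles were standard at $S-$.

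Only active neurons fire. It follows that, at any time, at most two spikes have occurred since the profiles were last standard.

\medskip\noindent\textbf{Admissibility.}
Standard profiles satisfy $|\partial_\theta y_k|\le2\sigma$. If $\partial_\theta y_k=O(\sigma)$ before a spike, then $\Phi'=1+O(\sigma)$ and $\Phi^{-1}(\theta)-\theta=O(\sigma)$. The update \eqref{eq:jump} then changes each profile by $O(\sigma^2+W/r)$ and keeps its derivative $O(\sigma)$. Since at most two updates accumulate, at all times
\[
y_k-y_k^*=O(\sigma^2+W/r),\qquad\partial_\theta y_k=O(\sigma).
\]
For small $c_*$, the profiles stay in $\phi_k((-1,1))$, so the construction is well defined. We also obtain $|\xi_k-\zeta_k|\le C(\sigma+W/r)\le1/2$.

By \eqref{eq:flow}, $\dot\theta_t=O(\sigma)$. Differentiating \eqref{eq:xi} between spikes, where $\dot u_k=-u_k$, gives
\[
|\dot\xi_k|\le\frac K2\bigl(1+C(\sigma+W/r)\bigr)+C\Bigl(|\dot\sigma_k|+\frac{\sigma^2}r+\frac W{r^2}\Bigr)\le K
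\]
for small $c_*$.

\medskip\noindent\textbf{The recorded law.}
Fix a history on $[0,T]$ that respects the refractory periods, with spike times $t_a$ and labels $k_a$. Given $\theta_0$, its density is, by the likelihood formula for point processes \cite[Chapter 7]{DVJ},
\[
\Lambda(\theta_0)=\prod_ay_{k_a}(t_a-,\theta_{t_a-})\,\exp\Bigl(-\int_0^T\sum_{k\text{ active}}y_k(t,\theta_t)\,dt\Bigr).
\]
Let $\bar\Lambda$ be the same expression with $\bar y_k$ in place of $y_k$. It does not depend on $\theta_0$.

For this history, $\theta_0\mapsto\theta_T$ is an increasing $C^1$ bijection of $[0,1]$. Each spike multiplies its derivative by $\Phi'=y_{k_a}/\bar y_{k_a}$. Along \eqref{eq:flow}, the logarithm of the derivative changes at the rate $-\sum_{k\text{ active}}(y_k-\bar y_k)$. Therefore
\[
\frac{d\theta_T}{d\theta_0}=\frac{\Lambda(\theta_0)}{\bar\Lambda},\qquad\text{and so}\qquad\int_0^1\Lambda(\theta_0)\,d\theta_0=\bar\Lambda .
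\]
Thus an active neuron $k$ has intensity $\bar y_k$ given the recorded past.

It remains to compute $\bar y_k$. If no relaxation is in progress, $\bar y_k=m_k$. Otherwise $k'$ fired at $S$ from standard profiles, and a change of variables in \eqref{eq:jump} gives $\bar y_k(S)=c_{k'k}(S)/m_{k'}(S)$. Integrating \eqref{eq:relax} yields \eqref{eq:obs}.
\end{proof}

\subsection{Invisible Synapses}
Let $\mathbf P_\zeta$ be the law of the two trains when $w=w'=0$ and $\xi=\zeta$. Under this law they are independent.

\begin{theorem}[Exact Invisibility]\label{thm:invisible}
Let $f,g$ satisfy items 1 and 2 of Assumption \ref{as:1}, and let $\zeta$ be a reference path. Suppose that either
\begin{enumerate}
\item $\zeta$ is constant, or
\item both $f$ and $g$ are exponential on $[-1,1]$.
\end{enumerate}
There are $c,C>0$ such that, for every $0<r\le1$ and $|w|\le cr^2$, some network has forward weight $w$, reverse weight $|w'|\le C|w|$, and recorded law exactly $\mathbf P_\zeta$. Its modulation satisfies item 3 of Assumption \ref{as:1} and $|\xi_k-\zeta_k|\le C\sqrt{|w|}$.
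\end{theorem}

\begin{proof}
By \eqref{eq:obs}, it suffices to achieve $c_{ji}=c_{ij}=m_im_j$ with $w'=O(|w|)$ and $\sigma_k,\dot\sigma_k=O(\sqrt{|w|})$. Lemma \ref{lem:four} then applies for small $c$, and $|w|/r\le\sqrt{|w|}$ gives the bound on $\xi-\zeta$. Note that
\[
\int_0^1y_i^*y_j^*\,d\theta=m_im_j+\sigma_i\sigma_j/3 .
\]

\noindent\textbf{Constant path.}
Take $\sigma_j=\sqrt{|w|}$ and $\sigma_i=a\sqrt{|w|}$. Then
\[
\bigl|c_{ji}-m_im_j-a|w|/3\bigr|\le\beta K|w| .
\]
By continuity, $c_{ji}=m_im_j$ for some $|a|\le3\beta K$. With this $a$,
\[
c_{ij}-m_im_j=a|w|/3+\int_0^1y_i^*\bigl(g_{w'}(y_j^*)-y_j^*\bigr)\,d\theta .
\]
The integral has the sign of $w'$ and modulus at least $\alpha|w'|/K$. So the right side vanishes for some $|w'|\le\beta K^2|w|/\alpha$.

\medskip\noindent\textbf{Exponential rates.}
Let $f'/f=a_i$ and $g'/g=a_j$, and take $w'=a_iw/a_j$. Then
\[
c_{ji}=c_{ij}=e^{a_iw}(m_im_j+\sigma_i\sigma_j/3).
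\]
With $b=3(e^{-a_iw}-1)$, choose $\sigma_j=\sqrt{|b|}\,m_j$ and $\sigma_i=\operatorname{sign}(b)\sqrt{|b|}\,m_i$.
\end{proof}

\begin{remark}
The refractory period is essential. For $r=0$, consider the patterns $jijjij$ and $jijijj$ in six consecutive bins of length $\Delta$. By the argument of Lemma \ref{lem:pair}, their conditional probabilities differ by
\[
\Delta^6g(x_j)f(x_i+w)\,g(\xi_j+w')^2g(\xi_j)\bigl[f(\xi_i+2w)-f(\xi_i+w)\bigr]+O(\Delta^7).
\]
The leading term has the sign of $w$ when $|w|<1/2$. Hence at $r=0$ the recorded law determines the class under every admissible modulation.
\end{remark}

\section{Resolution Limit and Observation Time}\label{sec:sharp}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $f,g$ satisfy items 1 and 2 of Assumption \ref{as:1}. There are $c,C>0$ such that the following holds for every reference path $\zeta$, every $0<r\le1$ and every $\tau\le W\le cr^2$. All the networks below satisfy Assumption \ref{as:1} and $|\xi_k-\zeta_k|\le C\sqrt r$.
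\begin{enumerate}
\item \textbf{Masking.} If $(\log g')''$ has no zero in $[-1,1]$ and $\tau\le crW$, some network with $w=\tau$ and some network with $w=0$ have the same recorded law. The same holds for $w=-\tau$.
\item \textbf{Time.} There are two networks, with $w=\tau$ and $w=0$, such that any classifier with error at most $\epsilon$ on both needs $T\ge c\,\tau^{-3}\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Masking.}
Both networks have $w'=W$. Let $s=c_2\sqrt r$ for a small constant $c_2$. In the network with $w=\pm\tau$, take $\sigma_i=0$ and $\sigma_j=s$. Its first cross moment is $c_{ji}=m_im_j+\delta$, where
\[
\delta(t)=m_j(t)\bigl(f_w(m_i(t))-m_i(t)\bigr),\qquad |\delta|+|\dot\delta|\le C\tau .
\]
In the null network take $\sigma_j=b(t)\in[s/2,2s]$ and $\sigma_i=3\delta/b$. This matches $c_{ji}$, and we choose $b$ to match $c_{ij}$.

Put $G(y)=(g_W(y)-y)/W$ and
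\begin{align*}
I_0(m,b)&=\int_0^1G\bigl(m+b(2\theta-1)\bigr)\,d\theta,\\
I_1(m,b)&=\frac1b\int_0^1(2\theta-1)\,G\bigl(m+b(2\theta-1)\bigr)\,d\theta .
\end{align*}
By \eqref{eq:cross}, the two values of $c_{ij}$ agree if and only if
\[
E(t,b):=m_i\bigl[I_0(m_j,b)-I_0(m_j,s)\bigr]+\delta/W+3\delta\,I_1(m_j,b)=0 .
\]

As $W\to0$, the function $G$ converges with all derivatives to $g'\circ g^{-1}$ on $g([-1,1])$. The second derivative of this limit at $g(v)$ is $(\log g')''(v)/g'(v)$. For small $c$, therefore, $G''$ has a constant sign and is bounded away from zero. It follows that $|\partial_bI_0|\ge c_3b$ for some $c_3>0$. Also $\partial_mI_0(m,b)=G'(m)+O(b^2)$, while $I_1$ and its first derivatives are bounded. Hence, for $b\in[s/2,2s]$,
\[
|E(t,s)|\le C\tau/W,\qquad|\partial_bE|\ge\alpha c_3s/2-C\tau,\qquad|\partial_tE|\le C(s^2+\tau/W).
\]

We have $\tau/W\le cr$. If $c$ is small compared with $c_2^2$, the first two bounds give a unique root $b(t)\in(s/2,2s)$. The implicit function theorem shows that it is $C^1$, with $|\dot b|\le Cs$. Finally $|\sigma_i|+|\dot\sigma_i|\le C\tau/s\le s$. For small $c_2$, Lemma \ref{lem:four} applies to both networks, and their four moments coincide.

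\medskip\noindent\textbf{Time.}
Take $w'=0$ and $\xi_j=\zeta_j$ in both networks, and $\xi_i=\zeta_i$ in the null one. For $w=\tau$, let $z(t)$ start at $0$, have the same jumps as $u_i$, and otherwise move towards $0$ at speed $K/4$. Put $\xi_i=\zeta_i+z-u_i$, so that $x_i=\zeta_i+z$.

Each jump has modulus at most $2\tau/r$ and is cleared in time at most $r/4$, for small $c$. Any three recorded spikes span a time greater than $r$. An excursion of $z$ away from $0$ therefore contains at most two spikes and lasts at most $r/2$. In particular $|\xi_i-\zeta_i|\le6\tau/r$ and $|\dot\xi_i|\le3K/4+2\tau/r\le K$.

An excursion containing a spike of $i$ ends before $i$ recovers. So while $i$ is active, $|z|\le\tau$, and $z\ne0$ only within a time $4\tau/K$ after a spike of $j$.

In both networks the intensities are functions of the recorded past, and those of $j$ coincide. Write $\lambda^1$ and $\lambda^0$ for the intensities of $i$ when $w=\tau$ and $w=0$. They vanish together and are otherwise at least $\alpha$. The Kullback-Leibler divergence on $[0,T]$ is thus
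\[
\mathrm{KL}=\mE_{w=\tau}\int_0^T\Bigl(\lambda^1\log\frac{\lambda^1}{\lambda^0}-\lambda^1+\lambda^0\Bigr)dt
\le\frac{K^2\tau^2}{\alpha}\cdot\frac{4\tau}K\cdot\beta T .
\]
By the Bretagnolle-Huber inequality \cite[Chapter 2]{Tsy}, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\log(1/(4\epsilon))\ge\frac13\log(1/\epsilon)$.
\end{proof}

For given $f,g,r,\tau,W,\kappa$ and $T_0$, consider all networks that satisfy Assumption \ref{as:1} and have $V_T\ge\kappa$ almost surely for every $T\ge T_0$. Let $T^*$ be the infimum of the observation times for which some classifier errs with probability at most $\epsilon$ on all of them.

\begin{corollary}[Sharp Resolution Limit]\label{cor:sharp}
Let $g$ be logistic or softplus on $(-2,2)$. There are positive constants $\kappa,T_0,r_0,c,C$, depending only on $\alpha,\beta,d,K,f,g$, such that for $0<r\le r_0$ and $\tau\le W\le cr^2$:
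\begin{enumerate}
\item if $\tau\le c\,rW$, then $T^*=\infty$;
\item if $\tau\ge C\,rW$, then
\[
c\,\tau^{-3}\log(1/\epsilon)\le T^*\le C_r\,\tau^{-3}\log(1/\epsilon),
\]
where $C_r$ depends also on $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $g$ is not exponential on any interval. Some periodic reference path therefore has contrast at least $2\kappa>0$ for all $T\ge T_0$. For small $r_0$, the networks of Theorem \ref{thm:lower} built around it have contrast at least $\kappa$. Since $(\log g')''<0$, that theorem gives both lower bounds. The upper bound is Theorem \ref{thm:gain} with $\eta=r$, because $\varrho(r)=O(r)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Pairwise inference does not require a neuron to fire twice in a vanishing window. For weak synapses and a short refractory period, three features govern what the order of close spikes reveals.
\begin{enumerate}
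\item \textbf{The reset.} In a Galves-L\"ocherbach network with exogenous modulation, the hidden neurons barely respond to the order, whereas the target retains it. This gives a classifier that does not use the rate functions.
\item \textbf{The gain contrast.} Unrestricted feedback can erase that trace. Variation of the gain ratio then provides another one, which exponential rate functions cannot supply.
\item \textbf{The reverse synapse.} Under such feedback, for logistic and softplus rates, it masks forward synapses up to a fraction of order $r$ of its own weight.
\end{enumerate}

The lower bounds use modulations that react to the recorded spikes. We do not claim that the rate or the threshold of Theorem \ref{thm:GL} is optimal under Assumption \ref{as:2}. The constants $C_\eta$ grow as $\eta$ decreases and have not been optimized. Long refractory periods, strong reciprocal synapses and postsynaptic potentials with a gradual onset remain to be treated.

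\end{document}
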